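\documentclass{amsart}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\HCurlZ}{H_0(\mathbf{curl};\Omega)}
\newcommand{\HCurl}{H(\mathbf{curl})}
\newcommand{\CURL}{\mathbf{curl}\,}
\newcommand{\bb}{\bm{b}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Sv}{S_{\mathrm{v}}}
\newcommand{\Se}{S_{\mathrm{e}}}
\newcommand{\Sa}{S_{\mathrm{e}}^{+}}

\title[A short analysis of MG for $\HCurl$ on a box]{A short analysis of $\HCurl$ multigrid on a box with nonoverlapping domain decomposition smoothers}
\author{Claude}
\date{Autonomous unpublished manuscript}

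\begin{document}

\begin{abstract}
A theorem of Oh asserts the uniform convergence of two V--cycle methods, one vertex-based and one edge-based, for constant coefficient $\HCurl$ problems on a box discretized by lowest order N\'ed\'elec bricks. We give an elementary, self-contained proof for the vertex-based method, with the same rate and the same uniformity in the coefficient. It uses no Helmholtz decomposition and no elliptic regularity. The assertion for the edge-based method turns out to be false: for a fixed coefficient and a fixed number of smoothing steps, the contraction number tends to one under refinement. Once one scalar correction per coarse vertex is added to that smoother, our proof gives the asserted bound for it as well.
\end{abstract}

\maketitle

\section{Introduction}
Let $\Omega\subset\mathbb{R}^3$ be a box with edges parallel to the axes, let $\alpha>0$ be a constant, and let $\bm{f}\in(L^2(\Omega))^3$. We are concerned with the problem of finding $\bu\in\HCurlZ$ with
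\begin{equation}\label{eq:model}
 a(\bu,\bv):=\alpha(\CURL\bu,\CURL\bv)+(\bu,\bv)=(\bm{f},\bv)\qquad\forall\,\bv\in\HCurlZ.
\end{equation}
The $L^2$ inner product and norm are written $(\cdot,\cdot)$ and $\|\cdot\|$, the energy norm is $\|\bv\|_a=a(\bv,\bv)^{1/2}$, and $a_D$ is the form obtained by integrating over $D\subset\Omega$ only. A problem of this kind has to be solved at each step of an implicit scheme for Maxwell's equations.

A smoother for \eqref{eq:model} must act on gradients, which the curl term does not see. Hiptmair \cite{Hiptmair} achieved this by relaxing along the gradients of the nodal basis functions as well as along the edge basis functions. Arnold, Falk, and Winther \cite{AFW} used overlapping patches and obtained V--cycle bounds that are uniform in $\alpha$. Following the $H(\mathrm{div})$ work of Brenner and Oh \cite{BO}, Oh \cite{Oh} introduced two substructuring smoothers, attached to the coarse edges and to the coarse vertices. The main result there, \cite[Theorem 10]{Oh}, states that in both cases the V--cycle with $m$ smoothing steps and damping factor $\eta$ has contraction number at most
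\begin{equation}\label{eq:rate}
 \frac{C_\dag/\eta}{C_\dag/\eta+2m},
\end{equation}
where $C_\dag$ is independent of $\alpha$ and of the level. (We refer throughout to the arXiv version of \cite{Oh}.)

The argument in \cite{Oh} imports from \cite{AFW} two-level estimates for the discrete Helmholtz decomposition, and then distributes each component over the substructures. For the vertex-based smoother the second step can be shortened by a comparison with the smoothers of \cite{AFW}. The first step remains, and it rests on duality estimates for mixed methods and on regularity theory in convex domains. Analyses that avoid convexity, such as \cite{HZ}, rely on regular decompositions and on the multilevel theory for $H^1$.

In this paper we work in the setting of \cite{Oh}, with lowest order edge elements on uniformly refined meshes of bricks (see Sections~\ref{sec:fem} and~\ref{sec:mg}), and prove the following.
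\begin{itemize}
\item The bound \eqref{eq:rate} holds for the vertex-based method, exactly as stated in \cite{Oh} (Theorem~\ref{thm:main}).
\item The bound is false for the edge-based method, so that half of the theorem admits no proof. For fixed $\alpha$ and $m$, the contraction number on level $k$ is at least $1-O(k^22^{-k})$ (Theorem~\ref{thm:edge}).
\item The bound holds for the edge-based method if one gradient is added to the smoother at each coarse vertex. Without this change it holds with a constant of order $1+\alpha h^{-2}$ (Theorem~\ref{thm:main}).
\end{itemize}

Our convergence proof dispenses with both steps described above. On a product mesh there are commuting, skew-adjoint discrete partial derivatives, so the identity $\|\nabla\bu\|^2=\|\CURL\bu\|^2+\|\operatorname{div}\bu\|^2$ has an exact discrete counterpart. Applied to a field and to its curl, it bounds the coarse grid error directly by the residual. The only other analytic inputs are scaling and the Poincar\'e inequality on one mesh interval. The argument is tied to product meshes and does not replace \cite{AFW} on general convex polyhedra.

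Several ingredients are known. The test fields in Lemma~\ref{lem:residual} are those of Hiptmair's smoother \cite{Hiptmair}. Tensor products of one-dimensional complexes and of commuting interpolants are treated in \cite{ABB,BK}. The identity just mentioned is Gaffney's (see \cite{PW} for boxes), and its discrete form is an instance of the splitting of the Laplacian of a product complex (see, e.g., \cite{Berger}). The closing induction is that of Braess and Hackbusch \cite{BH} and Bramble and Pasciak \cite{BP}, which is also used in \cite{Oh}. The counterexample is guided by the principle that the local spaces should decompose the kernel of the dominant term \cite{LWXZ}. None of these works is needed to check the proofs.

Section~\ref{sec:fem} describes the finite element spaces and Section~\ref{sec:mg} the algorithms. The convergence proof and the counterexample are in Section~\ref{sec:analysis}. Section~\ref{sec:numerics} compares the results with the computations in \cite{Oh}, and Section~\ref{sec:conclusions} contains some final comments.

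\section{Finite element discretization}\label{sec:fem}
Let $\cT_h$ be a conforming mesh of $\Omega$ consisting of axis-parallel bricks, with longest edge $h$. Such a mesh is the product of three partitions of intervals. Indeed, the elements cut by a generic plane $x_i=\text{const}$ are connected through common faces, and so they all have the same projection on the $x_i$ axis.

On the $i$th partition, let $D_i$ be the space of piecewise constants and $U_i$ the space of continuous piecewise linear functions that vanish at both ends. The lowest order N\'ed\'elec subspace \cite{Nedelec} of $\HCurlZ$ and the trilinear subspace of $H_0^1(\Omega)$ are
\begin{equation}\label{eq:spaces}
\begin{aligned}
 N_h&=(D_1\otimes U_2\otimes U_3)\times(U_1\otimes D_2\otimes U_3)\times(U_1\otimes U_2\otimes D_3),\\
 W_h&=U_1\otimes U_2\otimes U_3 .
\end{aligned}
\end{equation}
Clearly $\nabla W_h\subset N_h$. For an edge $e$ not contained in $\partial\Omega$, the basis field $\phi_e\in N_h$ has tangential component one on $e$ and zero on all other edges. For an interior vertex $y$, the hat function is $\psi_y\in W_h$.

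Unless stated otherwise, $C$ denotes a constant that depends only on the ratio $\rho$ of the longest to the shortest edge of the mesh. On a product mesh, $\rho$ is at most the square of the largest aspect ratio of an element. Scaling to the unit cube gives
\begin{equation}\label{eq:diag}
 a(\phi_e,\phi_e)\le Ch(\alpha+h^2),\qquad a(\nabla\psi_y,\nabla\psi_y)\le Ch,
\end{equation}
and, for $\bg\in N_h$ and $p\in W_h$,
\begin{equation}\label{eq:mass}
 h^3\|\bg\|^2\le C\sum_e(\bg,\phi_e)^2,\qquad h^3\|p\|^2\le C\sum_y(p,\psi_y)^2 .
\end{equation}
The inequalities \eqref{eq:mass} say that the eigenvalues of the two mass matrices are at least $h^3/C$.

\section{Multigrid algorithms}\label{sec:mg}
\subsection{Triangulations and grid transfer operators}
Starting from a mesh $\cT_0$ as above, we obtain $\cT_k$ by cutting each element of $\cT_{k-1}$ into eight equal bricks. Thus $h_k=2^{-k}h_0$, the ratio $\rho$ is the same on all levels, and the N\'ed\'elec spaces $N_k$ are nested. Prolongation is the inclusion and restriction is its transpose.

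We assume that $\cT_0$ has an interior vertex, i.e., at least two intervals in each direction. This is implicit in \cite{Oh}, since otherwise the vertex-based smoother on level one is singular. The only exception is a mesh $\cT_0$ with a single element. In that case the operators \eqref{eq:S} and \eqref{eq:Sa} below are the identity on level one, and Theorem~\ref{thm:main} holds with the same proof.

When a level $k\ge1$ is fixed, the subscripts $h$ and $H$ stand for $k$ and $k-1$. We write $P_H$ for the $a$-orthogonal projection of $N_h$ onto $N_H$. For $a$-symmetric operators, $A\le B$ means that $a(A\bv,\bv)\le a(B\bv,\bv)$ for all $\bv$.

\subsection{Smoothers}
Let $\cE_H$ and $\cV_H$ be the sets of coarse edges and coarse vertices not contained in $\partial\Omega$. For $G\in\cE_H\cup\cV_H$, the patch $\omega_G$ is the open box formed by the four or eight coarse elements around $G$. Let $N_h(D)$ consist of the fields in $N_h$ that vanish outside $D$. The local spaces of \cite{Oh} are $N_h^T=N_h(T)$ for $T\in\cT_H$ and the spaces $N_h^G$ determined by the $a$-orthogonal decomposition
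\begin{equation}\label{eq:patch}
 N_h(\omega_G)=N_h^G\oplus\bigoplus_{T\subset\overline{\omega}_G}N_h^T .
\end{equation}
Let $P_T$ and $P_G$ be the $a$-orthogonal projections onto $N_h^T$ and $N_h^G$. A smoothing step solves all local problems for the current residual and adds the corrections with a damping factor $\eta$. It therefore multiplies the error by $R_k=I-\eta S$, where $S$ is one of
\begin{equation}\label{eq:S}
 \Se=\sum_{T\in\cT_H}P_T+\sum_{E\in\cE_H}P_E,\qquad
 \Sv=\sum_{T\in\cT_H}P_T+\sum_{V\in\cV_H}P_V .
\end{equation}
These are the \emph{edge-based} and the \emph{vertex-based} smoother; in the notation of \cite{Oh}, $\eta S=M_k^{-1}A_k$. We also introduce the \emph{augmented edge-based} smoother
\begin{equation}\label{eq:Sa}
 \Sa\bv=\Se\bv+\sum_{V\in\cV_H}\frac{a(\bv,\nabla\psi_V)}{a(\nabla\psi_V,\nabla\psi_V)}\nabla\psi_V ,
\end{equation}
where $\psi_V\in W_h$ is the fine hat function at $V$. The damping factor ranges over the same values as in \cite{Oh}:
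\begin{equation}\label{eq:eta}
 0<\eta\le1/8\quad\text{for }\Sv,\qquad 0<\eta\le1/12\quad\text{for }\Se\text{ and }\Sa .
\end{equation}

We record the bounds
\begin{equation}\label{eq:upper}
 0\le\Sv\le8I,\qquad 0\le\Se\le12I,\qquad 0\le\Sa\le13I .
\end{equation}
To see them, put $\bw=\bv-\sum_TP_T\bv$. The spaces $N_h^T$ are orthogonal to each other and to every $N_h^G$. Hence
\[
 \|\bv\|_a^2=\sum_T\|P_T\bv\|_a^2+\|\bw\|_a^2,\qquad
 \|P_G\bv\|_a^2=\|P_G\bw\|_a^2\le a_{\omega_G}(\bw,\bw).
\]
An element belongs to at most $8$ vertex patches and at most $12$ edge patches, which gives the first two bounds. The supports of the $\psi_V$ do not overlap, so $\Sa-\Se$ is an orthogonal projection, which gives the third.

\subsection{V--cycle multigrid algorithm}
On level $0$ the problem is solved exactly. On level $k\ge1$ the cycle consists of $m\ge1$ smoothing steps, a correction computed by one cycle on level $k-1$ with zero initial guess, and $m$ further smoothing steps. Its error operator $E_k:N_k\to N_k$ is thus
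\begin{equation}\label{eq:Ek}
 E_0=0,\qquad E_k=R_k^m\,(I-P_H+E_{k-1}P_H)\,R_k^m .
\end{equation}
By induction, $E_k$ is $a$-symmetric and $E_k\ge0$.

\section{Convergence analysis}\label{sec:analysis}
We begin with the discrete derivatives. Let $d_i:U_i\to D_i$ be differentiation and let $d_i^*:D_i\to U_i$ be its $L^2$ adjoint. Let $L_i$ be piecewise linear interpolation at the coarse nodes and $Q_i$ averaging over the coarse intervals, so that $d_iL_i=Q_id_i$. On the space $X_i=U_i\oplus D_i$ of pairs $(s,t)$, with squared norm $\|s\|^2+\|t\|^2$, define
\[
 \delta_i(s,t)=(-d_i^*t,\;d_is),\qquad \pi_i(s,t)=(L_is,\;Q_it).
\]
Let $\delta_i$ and $\pi_i$ act on the $i$th factor of $X=X_1\otimes X_2\otimes X_3$, and put $\Pi=\pi_1\pi_2\pi_3$. The space $X$ is the formal orthogonal sum of the eight spaces $Y_1\otimes Y_2\otimes Y_3$, $Y_i\in\{U_i,D_i\}$, each of which carries the $L^2(\Omega)$ inner product. In particular $W_h\subset X$ and $N_h\subset X^3$ isometrically. On $X^3$, the operator $\Pi$ acts componentwise.

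The operators $\delta_1,\delta_2,\delta_3$ are skew-adjoint, and they commute because they act on different factors. With $\bd=(\delta_1,\delta_2,\delta_3)$ in place of $\nabla$, the usual rules of vector calculus therefore hold for $\bu,\bw\in X^3$ and $q\in X$:
\begin{equation}\label{eq:calculus}
 \bd\cdot(\bd\times\bu)=0,\qquad(\bd\times\bu,\bw)=(\bu,\bd\times\bw),\qquad(\bu,\bd q)=-(\bd\cdot\bu,q).
\end{equation}
By \eqref{eq:spaces}, the gradient of $q\in W_h$ and the curl of $\bw\in N_h$ involve derivatives of factors $U_i$ only. Together with $d_iL_i=Q_id_i$, this shows that for such $q$ and $\bw$
\begin{equation}\label{eq:consistent}
 \bd q=\nabla q,\qquad\bd\times\bw=\CURL\bw,\qquad\CURL\Pi\bw=\Pi\,\CURL\bw .
\end{equation}
Also, $\Pi$ maps $N_h$ into $N_H$.

\subsection{Approximation estimates}

\begin{lem}\label{lem:interp}
Every $\bu\in X^3$ satisfies
\[
 \|\bu-\Pi\bu\|^2\le Ch^2\left(\|\bd\times\bu\|^2+\|\bd\cdot\bu\|^2\right).
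\]
\end{lem}
\begin{proof}
If $b\in U_i$ vanishes at the coarse nodes, then it vanishes at one end of each fine interval, so $\|b\|\le h\|b'\|$. For $s\in U_i$, the choice $b=s-L_is$ gives
\[
 \|s-L_is\|\le h\|(I-Q_i)s'\|\le h\|d_is\| .
\]
For $t\in D_i$, the function $t-Q_it$ has mean zero on each coarse interval, so it equals $b'$ for such a $b$. Then
\[
 \|t-Q_it\|^2=(t,b')=(d_i^*t,b)\le h\|d_i^*t\|\,\|t-Q_it\| .
\]
Thus $\|(I-\pi_i)x\|\le h\|\delta_ix\|$ on $X_i$. The same holds on $X$, as one sees by expanding in an orthonormal basis of the other two factors. The inverse inequality now gives $\|\pi_i\|\le1+h\|d_i\|\le C$. From $I-\Pi=(I-\pi_1)+\pi_1(I-\pi_2)+\pi_1\pi_2(I-\pi_3)$ we get
\[
 \|\bu-\Pi\bu\|^2\le Ch^2\sum_{i,j}\|\delta_iu_j\|^2 .
\]
Since the $\delta_i$ commute and are skew-adjoint, $(\delta_iu_j,\delta_ju_i)=(\delta_ju_j,\delta_iu_i)$. Consequently
\[
 \sum_{i,j}\|\delta_iu_j\|^2=\|\bd\times\bu\|^2+\sum_{i,j}(\delta_iu_j,\delta_ju_i)=\|\bd\times\bu\|^2+\|\bd\cdot\bu\|^2. \qedhere
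\]
\end{proof}

Let $\cB\subset N_h$ be the family of all the fields $\phi_e$ and $\nabla\psi_y$ of the fine mesh. The next lemma bounds the coarse grid error by the residual tested against $\cB$.

\begin{lem}\label{lem:residual}
Every $\bv\in N_h$ satisfies
\[
 \|\bv-P_H\bv\|_a^2\le C\sum_{\bb\in\cB}\frac{a(\bv,\bb)^2}{a(\bb,\bb)},\qquad
 \|\bv\|_a^2\le C\Big(1+\frac{\alpha}{h^2}\Big)\sum_e\frac{a(\bv,\phi_e)^2}{a(\phi_e,\phi_e)} .
\]
\end{lem}
\begin{proof}
Put
\[
 \bz=\bd\times\bv,\qquad\bg=\alpha\,\bd\times\bz+\bv,\qquad p=-\bd\cdot\bv .
\]
Since $\delta_i$ maps $U_i$ into $D_i$ and $D_i$ into $U_i$, we have $\bg\in N_h$ and $p\in W_h$. By \eqref{eq:calculus} and \eqref{eq:consistent}, $a(\bv,\phi_e)=(\bg,\phi_e)$ and $a(\bv,\nabla\psi_y)=(p,\psi_y)$. Hence \eqref{eq:diag} and \eqref{eq:mass} give
\begin{equation}\label{eq:gp}
 \frac{h^2}{\alpha+h^2}\|\bg\|^2\le C\sum_e\frac{a(\bv,\phi_e)^2}{a(\phi_e,\phi_e)},\qquad
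 h^2\|p\|^2\le C\sum_y\frac{a(\bv,\nabla\psi_y)^2}{a(\nabla\psi_y,\nabla\psi_y)} .
\end{equation}
Moreover, since $(\bd\times\bz,\bv)=\|\bz\|^2$,
\begin{equation}\label{eq:g}
 \|\bg\|^2=\alpha^2\|\bd\times\bz\|^2+2\alpha\|\bz\|^2+\|\bv\|^2\ge\|\bv\|_a^2 .
\end{equation}
This proves the second estimate, and with it the first one when $\alpha\le h^2$. When $\alpha>h^2$, we apply Lemma~\ref{lem:interp} to $\bv$ and to $\bz$, noting that $\bd\cdot\bz=0$. By \eqref{eq:consistent} and \eqref{eq:g},
\begin{align*}
 \|\bv-P_H\bv\|_a^2\le\|\bv-\Pi\bv\|_a^2&=\alpha\|\bz-\Pi\bz\|^2+\|\bv-\Pi\bv\|^2\\
 &\le Ch^2\left(\alpha\|\bd\times\bz\|^2+\|\bz\|^2+\|p\|^2\right)\\
 &\le Ch^2\left(\alpha^{-1}\|\bg\|^2+\|p\|^2\right).
\end{align*}
As $\alpha^{-1}\le2/(\alpha+h^2)$, the first estimate follows from \eqref{eq:gp}.
\end{proof}

It remains to locate the members of $\cB$ in the patches.

\begin{lem}\label{lem:approx}
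There is a constant $C_\dag$, depending only on $\rho$, such that on every level $k\ge1$
\[
 I-P_H\le C_\dag\Sv,\qquad I-P_H\le C_\dag\Sa,\qquad I-P_H\le C_\dag(1+\alpha h^{-2})\Se .
\]
\end{lem}
\begin{proof}
For $\bb\in\cB\cap N_h(\omega_G)$, the orthogonal decomposition \eqref{eq:patch} yields
\begin{equation}\label{eq:local}
 \frac{a(\bv,\bb)^2}{a(\bb,\bb)}\le\|P_G\bv\|_a^2+\sum_{T\subset\overline{\omega}_G}\|P_T\bv\|_a^2 .
\end{equation}
The field $\phi_e$ belongs to $N_h(\omega_G)$ exactly when the midpoint of $e$ lies in $\omega_G$, and $\nabla\psi_y$ does exactly when $y\in\omega_G$. Thus a patch contains at most $108+27$ members of $\cB$. Also, an element lies in at most $12$ patches of each type.

The vertex patches cover $\Omega$. Summing \eqref{eq:local} over $\cB$ and using Lemma~\ref{lem:residual}, we obtain $\|\bv-P_H\bv\|_a^2\le Ca(\Sv\bv,\bv)$, which is the first inequality.

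The edge patches cover $\Omega\setminus\cV_H$. They therefore account for all of $\cB$ except the fields $\nabla\psi_V$, $V\in\cV_H$, whose terms add up to $a((\Sa-\Se)\bv,\bv)$. This gives the second inequality. The third follows in the same way from the second estimate of Lemma~\ref{lem:residual}, which involves the $\phi_e$ only.
\end{proof}

\subsection{Convergence of the V--cycle multigrid algorithms}
The induction of \cite{BH,BP} now gives the main result.

\begin{thm}\label{thm:main}
Let $\Omega$ be a box, let the meshes and $\eta$ be as in Section~\ref{sec:mg}, and let $\alpha>0$ be constant. For the vertex-based smoother and for the augmented edge-based smoother,
\[
 \|E_k\bw\|_a\le\frac{C_\dag/\eta}{C_\dag/\eta+2m}\,\|\bw\|_a\qquad\forall\,\bw\in N_k,\ k\ge1,\ m\ge1,
\]
where $C_\dag$ depends only on $\rho$. For the original edge-based smoother, the estimate holds with $C_\dag(1+\alpha h_k^{-2})$ in place of $C_\dag$.
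\end{thm}
\begin{proof}
Put $K=C_\dag/\eta$ and $\gamma=K/(K+2m)$, so that $(1-\gamma)K=2m\gamma$. Lemma~\ref{lem:approx} says that $I-P_H\le K(I-R_k)$. We show that $E_k\le\gamma I$, which is clear for $k=0$. If $E_{k-1}\le\gamma I$, then
\[
 I-P_H+E_{k-1}P_H\le\gamma I+(1-\gamma)(I-P_H)\le\gamma\big(I+2m(I-R_k)\big).
\]
By \eqref{eq:Ek}, $E_k\le\gamma\,\varphi(R_k)$ with $\varphi(t)=t^{2m}(1+2m(1-t))$. The spectrum of $R_k$ lies in $[-1/2,1]$ by \eqref{eq:eta} and \eqref{eq:upper}. On $[0,1]$ the function $\varphi$ increases to $\varphi(1)=1$, and on $[-1/2,0]$ it is at most $4^{-m}(1+3m)\le1$. Hence $0\le E_k\le\gamma I$.

For $\Se$, the same induction applies on the levels $j\le k$ with $K=C_\dag(1+\alpha h_k^{-2})/\eta$, because $h_j\ge h_k$.
\end{proof}

\begin{rem}
In \cite{Oh}, $C_\dag$ is defined as a constant for which each $\bw\in(I-P_H)N_h$ has a splitting $\bw=\sum_i\bw_i$ into the local spaces with $\sum_i\|\bw_i\|_a^2\le C_\dag\|\bw\|_a^2$. This is equivalent to $I-P_H\le C_\dag S$, where $S=\sum_iP_i$, so Theorem~\ref{thm:main} also holds with that constant. Indeed, a splitting of $\bw=(I-P_H)\bv$ gives
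\[
 \|\bw\|_a^2=\sum_ia(P_i\bv,\bw_i)\le\big(C_\dag\,a(S\bv,\bv)\big)^{1/2}\|\bw\|_a .
\]
Conversely, $S$ is invertible because the local spaces span $N_h$. Given $\bw\in(I-P_H)N_h$, take $\bv=S^{-1}\bw$ and $\bw_i=P_i\bv$. Then $\sigma=\sum_i\|\bw_i\|_a^2=a(S\bv,\bv)$ satisfies $\sigma=a(\bw,(I-P_H)\bv)\le\|\bw\|_a(C_\dag\sigma)^{1/2}$.
\end{rem}

\subsection{Failure of uniform convergence for the edge-based smoother}
The gradients added in \eqref{eq:Sa} cannot be left out. We show this with an error whose residual is concentrated on a line of the initial mesh.

\begin{thm}\label{thm:edge}
Let $\cT_0$ be any brick mesh of the box $\Omega$ with an interior vertex, and use the edge-based smoother $\Se$ with $0<\eta\le1/12$. There is a constant $C_0$, depending only on $\cT_0$, such that
\[
 \|E_k\|_a\ge1-C_0\Big(1+\frac{mk^2}{\alpha}\Big)2^{-k}\qquad\forall\,k\ge1,\ m\ge1,\ \alpha>0 .
\]
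In particular, $\|E_k\|_a\to1$ as $k\to\infty$ for fixed $\alpha$ and $m$.
\end{thm}
\begin{proof}
In this proof $C$ may depend on $\cT_0$. Fix an interior vertex $y_0$ of $\cT_0$, and let $\Gamma$ be the segment that runs in the positive $x_1$ direction from $\partial\Omega$ to $y_0$. It is a union of edges on every level. Define $\bv_j\in N_j$ by
\[
 a(\bv_j,\bu)=\ell(\bu):=\int_\Gamma u_1\,dx_1\qquad\forall\,\bu\in N_j .
\]
The $a$-orthogonal projection of $\bv_j$ onto $N_{j-1}$ is $\bv_{j-1}$. On the fixed space $N_0$ we have $|\ell(\bu)|\le C\|\bu\|\le C\|\bu\|_a$. On level $k$, the hat function at $y_0$ has $\ell(\nabla\psi_{y_0})=1$. With \eqref{eq:diag}, these two facts give
\begin{equation}\label{eq:size}
 \|\bv_0\|_a\le C,\qquad\|\bv_k\|_a^2\ge2^k/C .
\end{equation}

Next we show that smoothing has little effect on $\bv_j$. Fix a level $j\ge1$ and let $h=h_j$. The only coarse edge that meets the open patch $\omega_E$ is $E$. Hence $\ell$ vanishes on $N_h^E$ unless $E\subset\Gamma$, and it vanishes on every $N_h^T$. The corresponding projections of $\bv_j$ are zero.

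Let $E\subset\Gamma$ and $\bu\in N_h^E$, and let $F$ be a coarse face with side $E$. The other three sides of $F$ lie on $\partial\omega_E$, where the tangential components of $\bu$ vanish. Stokes' theorem and an inverse inequality give
\[
 |\ell(\bu)|=\Big|\int_F\CURL\bu\cdot\bm{n}\,dA\Big|\le Ch^2h^{-3/2}\|\CURL\bu\|\le C(h/\alpha)^{1/2}\|\bu\|_a .
\]
Taking $\bu=P_E\bv_j$, we find $\|P_E\bv_j\|_a^2\le Ch/\alpha$. There are at most $C/h$ coarse edges on $\Gamma$, so
\[
 m\,a((I-R_j)\bv_j,\bv_j)\le\tau^2:=Cm/\alpha ,
\]
with $\tau$ independent of $j$. By \eqref{eq:upper}, $0\le R_j\le I$. Since $1-t^{2m}\le2m(1-t)$ and $(1-t^m)^2\le m(1-t)$ on $[0,1]$, it follows that
\begin{equation}\label{eq:little}
 a((I-R_j^{2m})\bv_j,\bv_j)\le2\tau^2,\qquad\|\bv_j-R_j^m\bv_j\|_a\le\tau .
\end{equation}

Finally we pass through the levels. By \eqref{eq:Ek},
\[
 I-E_j=(I-R_j^{2m})+R_j^m(I-E_{j-1})P_HR_j^m .
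\]
By induction $0\le E_j\le I$, so $|\bu|_j=a((I-E_j)\bu,\bu)^{1/2}$ is a seminorm on $N_j$ with $|\bu|_j\le\|\bu\|_a$. Using \eqref{eq:little} and $P_H\bv_j=\bv_{j-1}$, we obtain
\begin{align*}
 |\bv_j|_j^2&\le2\tau^2+|P_HR_j^m\bv_j|_{j-1}^2\\
 &\le2\tau^2+\big(|\bv_{j-1}|_{j-1}+\tau\big)^2\le\big(|\bv_{j-1}|_{j-1}+2\tau\big)^2 .
\end{align*}
Thus $|\bv_k|_k\le\|\bv_0\|_a+2k\tau$, and \eqref{eq:size} yields
\[
 1-\|E_k\|_a\le\frac{|\bv_k|_k^2}{\|\bv_k\|_a^2}\le C\Big(1+\frac{mk^2}{\alpha}\Big)2^{-k}. \qedhere
\]
\end{proof}

\begin{rem}
Theorem~\ref{thm:edge} contradicts the edge-based case of \cite[Theorem 10]{Oh}, and hence the stability estimate \cite[Lemma 4]{Oh} from which that case is derived. The proof of that lemma asserts, just before its equation (59), that each $\bw\in(I-P_H)N_h$ has zero tangential mean on every coarse edge. That property describes the kernel of the interpolant $\Pi$ in $N_h$, not the kernel of $P_H$.
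\end{rem}

\section{Comparison with numerical experiments}\label{sec:numerics}
We have made no new computations, but those reported in \cite[Tables 1 and 2]{Oh} already separate the two methods. Table~\ref{table:gap} lists the values of $1-\|E_k\|_a$ obtained from them for $\Omega=(-1,1)^3$ and $m=5$. For the vertex-based method these values are essentially constant, in agreement with Theorem~\ref{thm:main}. For the edge-based method they are roughly halved by each refinement, in agreement with Theorem~\ref{thm:edge}.

\begin{table}[htb]
\centering
\caption{Values of $1-\|E_k\|_a$ for $m=5$, from the data in \cite{Oh}}\label{table:gap}
\begin{tabular}{l|l|c|c|c|c}
\multicolumn{2}{c|}{} & $k=1$ & $k=2$ & $k=3$ & $k=4$\\ \hline
edge-based & $\alpha=1$ & 0.323 & 0.170 & 0.083 & 0.044\\
($\eta=1/13$) & $\alpha=100$ & 0.307 & 0.143 & 0.066 & 0.033\\ \hline
vertex-based & $\alpha=1$ & 0.692 & 0.690 & 0.689 & 0.689\\
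($\eta=1/9$) & $\alpha=100$ & 0.692 & 0.690 & 0.689 & 0.689\\ \hline
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec:conclusions}
On a box, the approximation property needed for the V--cycle follows from one-dimensional estimates and an algebraic identity. Beyond the bounds \eqref{eq:upper}, the smoother enters only through the question of which fields $\phi_e$ and $\nabla\psi_y$ its patches contain. The vertex patches contain all of them. The edge patches miss the gradients at the coarse vertices, so on gradients the edge-based cycle resembles a hierarchical basis method \cite{Yserentant}, and such methods are known to deteriorate in three dimensions.

Our proof uses the product structure of the mesh and the fact that the coefficients are constant. It does not cover the nonconvex domains and discontinuous coefficients studied numerically in \cite{OhNE}.

\end{document}
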